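# Lost Measurements Give Logarithmic Regret in Adaptive LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive linear quadratic Gaussian (LQG) control of a stable system whose matrices and noise levels are all unknown, when each measurement is lost with probability $q$. Regret is measured against the optimal controller that knows the system and suffers the same losses. Without losses, we show that regret of order $\sqrt T$ is unavoidable near every system that satisfies the standard minimality assumptions. With losses, the optimal regret is $\Theta(\log T)$ for every such single-input single-output system and every $q\in(0,1)$. For almost every multivariable system with no more inputs than states, the optimal regret is
$$\Theta\big(q^{-1}\log(1+q\sqrt T)\big),$$
uniformly in $T$ and in $q$ bounded away from one. No persistence of excitation is assumed. The algorithm does not know $q$ and injects no noise after a short warm-up. These rates follow from bounds for arbitrary loss patterns, which show that one isolated lost measurement is worth one step of exploration and costs no regret.

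## 1 Introduction

An adaptive controller learns from data that it generates itself. Under linear feedback, the input is a fixed function of the state estimate, so different systems can produce the same data. In the fully observable problem, the exploration needed to separate them forces regret of order $\sqrt T$ (Simchowitz and Foster, 2020).

Lale et al. (2020) suggested that imperfect sensing removes this obstruction. They proved polylogarithmic regret for partially observable systems against a given class of policies, all assumed to be persistently exciting. This covers the optimal LQG controller only if that controller is itself exciting. Ziemann and Sandberg (2025) noted that it was unknown when this happens, and gave partially observable systems that require regret $\sqrt T$. To our knowledge, all logarithmic bounds against the true LQG optimum use structural knowledge of the system, a degenerate input cost, or an excitation hypothesis. Two questions remain:

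> *Can imperfect sensing alone make a completely unknown system identifiable under its own optimal controller?*
>
> *If it can, how much regret does it save?*

We show that Gaussian sensor noise never suffices, and that lost measurements almost always do. Random loss is the standard model of control over a network (Sinopoli et al., 2004; Schenato et al., 2007).

- **Identification without excitation.** A lost measurement leaves the optimal feedback gain unchanged. It does, however, push the Kalman filter out of steady state, and the recovery depends on the open-loop dynamics. We prove that this resolves the closed-loop ambiguity for every single-input single-output (SISO) system, and for almost every system with no more inputs than states.

- **The optimal regret at every loss rate.** We give an algorithm, DropCE, and a lower bound that match up to constants. They describe the whole passage from $\sqrt T$ to $\log T$, which begins at $q\asymp T^{-1/2}$.

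- **Impossibility without losses.** At $q=0$, the $\sqrt T$ lower bound holds in every neighborhood of every system in the model of Lale et al. (2020), even with known noise levels. In particular, an agent gains nothing by discarding measurements that its comparator receives.

**Table 1.** Regret in partially observable linear systems.

| Work | Regret | Comparator | Condition |
|---|---|---|---|
| Mania et al. (2019); Simchowitz et al. (2020) | $\tilde O(\sqrt T)$ | Optimal | $q=0$ |
| Lale et al. (2020) | $\mathrm{polylog}(T)$ | Best in a class | Class assumed exciting |
| Ziemann and Sandberg (2025) | $\Omega(\sqrt T)$ | Optimal | Some systems, $q=0$ |
| **This work** | $\Omega(\sqrt T)$ | Optimal | Every system, $q=0$ |
| **This work** | $\Theta(\log T)$ | Optimal | Every SISO system, $0<q<1$ |
| **This work** | $\Theta(q^{-1}\log(1+q\sqrt T))$ | Optimal | Almost every system, inputs $\le$ states |

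## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms. Constants in $\lesssim$ depend on the set of systems and on the cost. Unless stated otherwise, they do not depend on $T$, $q$ or the loss pattern. The symbols $c>0$ and $\rho<1$ denote such constants and may change between lines. A *word* is a finite binary string, and $1^r$ denotes $r$ ones.

**State space form.** The unknown system $\theta=(A,B,C,\sigma_w,\sigma_z)$ is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, with $\sigma_w,\sigma_z>0$. Let $\Sigma\succ0$ solve the filter Riccati equation
$$\Sigma=A(\Sigma-LSL^\top)A^\top+\sigma_w^2I,\qquad S=C\Sigma C^\top+\sigma_z^2I,\qquad L=\Sigma C^\top S^{-1}.$$
Put $F=AL$. The matrix $\bar A=A-FC$ is stable. The initial state is $x_1\sim\mathcal N(0,\Sigma)$.

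We call $\theta$ *admissible* if $A$ is stable, $(A,C)$ is observable, and $(A,B)$ and $(A,F)$ are controllable. These are the assumptions of Lale et al. (2020). Since $F=AL$, they imply that $A$ is invertible.

**Lost measurements.** At time $t$ the agent sees $\gamma_t\in\{0,1\}$ and $\gamma_ty_t$, and then chooses $u_t$. Time $t$ is *received* if $\gamma_t=1$. The *pattern* $(\gamma_t)$ is independent of the noises and of the agent's randomization.

**Predictor form.** System (1) can be written as
$$s_{t+1}=As_t+Bu_t+Fe_t,\qquad y_t=Cs_t+e_t,\qquad s_1=0,\tag{2}$$
with $e_t$ i.i.d. $\mathcal N(0,S)$. Thus $y=Gu+He$, where
$$G(z)=\sum_{k\ge1}G_kz^k,\quad G_k=CA^{k-1}B,\qquad H(z)=I+\sum_{k\ge1}H_kz^k,\quad H_k=CA^kL.$$
We call $\vartheta=(A,B,C,L,S)$ the *model*, and let it vary over all such tuples with $S$ symmetric. Models related by a change of basis describe the same system. The corresponding *trivial directions* are
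$$v_X=(XA-AX,\ XB,\ -CX,\ XL,\ 0),\qquad X\in\mathbb R^{n\times n}.$$

**Kalman filter with losses.** Starting from $\hat s_1=0$ and $\Pi_1=0$, the Kalman filter for (2) is
$$\begin{aligned}
\mu_t&=C\hat s_t,\quad \varepsilon_t=y_t-\mu_t,\quad S_t=S+C\Pi_tC^\top,\quad L_t=(LS+\Pi_tC^\top)S_t^{-1},\\
\hat x_t&=\hat s_t+\gamma_tL_t\varepsilon_t,\qquad \hat s_{t+1}=A\hat x_t+Bu_t,\\
\Pi_{t+1}&=A(\Pi_t+LSL^\top-\gamma_tL_tS_tL_t^\top)A^\top .
\end{aligned}\tag{3}$$
Under any causal policy, $y_t$ given the pattern and the observed past is $\mathcal N(\mu_t,S_t)$. Without losses, $\Pi_t\equiv0$. We write $\mu_t(\vartheta')$, $\hat x_t(\vartheta')$, and so on for the filter of another model run on the same record.

**Optimal gain.** Fix known cost matrices $Q,R\succ0$. Let $P\succ0$ solve the control Riccati equation for $(A,B,C^\top QC,R)$, and put
$$K=(R+B^\top PB)^{-1}B^\top PA,\qquad A_c=A-BK .$$
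Then $A_c$ is stable and $RK=B^\top PA_c$. Hence $A=(I+BR^{-1}B^\top P)A_c$. At an admissible system, it follows that $A_c$ is invertible and $K\ne0$.

## 3 System Identification

**The obstruction without losses.** For $\Delta\in\mathbb R^{n\times p}$, consider the line of models
$$\vartheta_a=(A+a\Delta K,\ B+a\Delta,\ C,\ L,\ S).\tag{4}$$
If there are no losses and $u_t=-K\hat x_t$, then (3) makes the same predictions for every $a$. All these models generate the same data.

**What a loss reveals.** Take $n=m=p=1$ and $C=1$. Loss-free data determine $A-BK$, $L$ and $S$. Directly after a single loss, the residual has variance $S(1+A^2L^2)$. This determines $A$ locally, and then $B$. The relation $u_t=-K\hat x_t$ has held throughout.

In general, let $\delta$ denote the derivative in a direction $v=(\delta A,\delta B,\delta C,\delta L,\delta S)$, with the record held fixed. Put $D=\delta A-\delta B\,K$. On any stretch of time where $u_t=-K\hat x_t$, differentiating (3) gives
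$$\begin{gathered}
\delta\mu_t=\delta C\,\hat s_t+C\,\delta\hat s_t,\qquad
\delta\hat x_t=\delta\hat s_t+\gamma_t(\delta L_t\,\varepsilon_t-L_t\,\delta\mu_t),\\
\begin{bmatrix}\hat s_{t+1}\\ \delta\hat s_{t+1}\end{bmatrix}
=\begin{bmatrix}A_c&0\\ D&A\end{bmatrix}
\begin{bmatrix}\hat x_t\\ \delta\hat x_t\end{bmatrix}.
\end{gathered}\tag{5}$$
So $\delta\mu_t$ is affine in the earlier received residuals of the stretch. Let $M_{t,s}$ be the coefficient of $\varepsilon_s$.

**Definition 3.1 (Burst index).** Run (3) and (5) from time one on the pattern $1\,0^k\,1^{3n}$. A direction is *$k$-silent* if $\delta S_t=0$ for all received $t$, and $M_{t,s}=0$ for all received $s<t$. The *burst index* is the least $k_0\ge1$ such that every direction that is $k$-silent for $k=1,\dots,k_0$ is trivial.

**Definition 3.2 (Regular system).** Let $\Pi^{(j)}=\Pi_{j+3}$ on the pattern $1\,0\,1^{3n}$. An admissible system is *regular* if:

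- (R1) $C\bar A^jF$ has rank $\min(m,n)$ for $0\le j<n$.
- (R2) Only $\Delta=0$ makes $Y=\Delta B^\top P$ satisfy $Y\Pi^{(j)}+\Pi^{(j)}Y^\top=0$ for all $0\le j<n$.

**Theorem 1 (Identifiability).**

1. Every admissible system with $m=p=1$ has burst index at most $2n$.
2. Every regular system has burst index one.
3. The regular systems form an open set. If $p\le n$, then for all $\sigma_w,\sigma_z$, Lebesgue almost every $(A,B,C)$ with $A$ stable is regular.

**Estimation method.** We fit the means and the covariances of the residuals around losses. Given a current model $\hat\vartheta$, put $\hat\varepsilon_t=y_t-\mu_t(\hat\vartheta)$ and define
$$Y_t=\big(\hat\varepsilon_t,\ \hat\varepsilon_t\hat\varepsilon_t^\top-S_t(\hat\vartheta)\big),\qquad X_tv=(\delta\mu_t,\delta S_t)\ \text{ evaluated at }\hat\vartheta .$$
For a set $I$ of received times and a ball $\mathcal B$ of models, the new estimate solves the convex problem
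$$\min_{\vartheta'\in\mathcal B}\ \sum_{t\in I}\big|Y_t-X_t(\vartheta'-\hat\vartheta)\big|^2.\tag{6}$$

## 4 Controller and Regret

**Regret definition.** The cost $y_t^\top Qy_t+u_t^\top Ru_t$ is paid whether or not $y_t$ is received, and is not separately observed. We define $\mathrm{Regret}(T)$ as the expected total cost over $T$ steps, minus its minimum over all causal policies that know $\theta$ and face the same losses.

**Deviation from the optimal law.** Put $d_t=u_t+K\hat x_t$, computed with the true model, and $\mathrm{Dev}=\sum_{t\le T}\mathbb E|d_t|^2$.

**Lemma 4.1.** Uniformly over policies, patterns and any compact set of admissible systems,
$$1+\mathrm{Regret}(T)\asymp1+\mathrm{Dev}.$$

## 5 DropCE

The algorithm is given $T$, a warm-up size $W$, and a compact set $\mathcal K\ni\theta$ of admissible systems with finite burst index. Appendix C obtains finitely many *charts* from $\mathcal K$, independently of $T$. Chart $j$ consists of a ball of models $\mathcal B_j$ with center $\vartheta_j^\circ$, a word $\omega_j$ and a tolerance $\eta_j>0$.

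**Warm-up.** Call $t>2n$ *clean* if $\gamma_{t-2n}=\dots=\gamma_t=1$. Play i.i.d. $u_t\sim\mathcal N(0,I)$ until there have been $W$ clean times. Let $T_w$ be this time, capped at $T$. Let $\hat\Psi$ be the average over the clean times of
$$\big((y_tu_{t-k}^\top)_{k=1}^{2n},\ (y_ty_{t-k}^\top)_{k=0}^{2n}\big),$$
and let $\Psi(\vartheta)$ be the stationary mean of this vector under white input.

**Initial estimate.** Select the first chart with $|\hat\Psi-\Psi(\vartheta_j^\circ)|\le2\eta_j$, or chart one if there is none. Let $\hat\vartheta_0$ minimize $|\hat\Psi-\Psi(\cdot)|$ over $\mathcal B_j$.

**Adaptive control in epochs.** In epoch $i=0,1,\dots$, play
$$u_t=-K(\hat\vartheta_i)\,\hat x_t(\hat\vartheta_i).$$
As a safeguard, play zero if this input has norm above $T$. The epoch ends as soon as its pattern contains $2^iW$ disjoint occurrences of $\omega_j$.

**Model update.** Obtain $\hat\vartheta_{i+1}$ from (6) with $\hat\vartheta=\hat\vartheta_i$ and $\mathcal B=\mathcal B_j$, where $I$ is the set of received times in those occurrences. There are $O(\log T)$ updates in all.

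## 6 Regret Analysis

**Arbitrary loss patterns.** The first two results show that losses and warm-up samples are interchangeable.

**Theorem 2 (Upper bound).** Let $\mathcal K$ be a compact set of admissible systems with finite burst index. There are a constant $C_0$ and a word $\omega$ such that, for all $\theta\in\mathcal K$, $T\ge2$, $W\ge C_0\log T$ and every fixed pattern, DropCE satisfies
$$\mathrm{Regret}(T)\lesssim T_w+\sum_{t=1}^T\frac1{W+N_t}.$$
Here $N_t$ is the largest number of disjoint occurrences of $\omega$ in $\gamma_1\cdots\gamma_t$. If every system in $\mathcal K$ is regular, one can take $\omega=1^r\,0\,1^r$ for a constant $r$.

**Theorem 3 (Lower bound).** Let $\mathcal K$ contain a neighborhood of an admissible system. A neighborhood with $\sigma_w,\sigma_z$ held fixed is enough. There is a constant $r$ with the following property.

Fix $\pi_0\in(0,\frac12]$ and any law for the pattern. Let $\nu_t$ be the expected number of losses up to time $t$. Let $\mathcal T$ be the set of $t\le T$ for which $[t-r,t]$ contains no loss with probability at least $\pi_0$. Then every algorithm satisfies
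$$1+\sup_{\theta\in\mathcal K}\mathrm{Regret}(T)\ \gtrsim\ \min_{W\ge1}\Big\{W+\sum_{t\in\mathcal T}\frac1{W+\nu_t}\Big\},$$
with a constant that also depends on $\pi_0$.

**Independent losses.** Now let each measurement be lost independently with probability $q$, and let $\tau$ be the time of the first loss. Run DropCE with
$$W=\max\big\{\lceil C_0\log T\rceil,\ \min(\tau,\lceil\sqrt T\rceil)\big\}.\tag{7}$$
This rule does not use $q$. It is causal, because the number of clean times cannot reach $\tau$ before time $\tau$. Define
$$\Phi(q,T)=q^{-1}\log(1+q\sqrt T),\qquad \Phi(0,T)=\sqrt T.$$

**Theorem 4 (Optimal regret).** Let $\mathcal K$ be a compact set of admissible systems with nonempty interior, and let $\mathcal R(q,T)$ be the minimax regret over $\mathcal K$. Fix $\bar q<1$. The following hold for all $q\in[0,\bar q]$ and all $T\ge T_0$, where $T_0$ and the constants may depend on $\bar q$.

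1. In all cases, $\mathcal R(q,T)\gtrsim\Phi(q,T)$. In particular, $\mathcal R(0,T)\gtrsim\sqrt T$.
2. If every system in $\mathcal K$ is regular, then $\mathcal R(q,T)\asymp\Phi(q,T)$.
3. If $m=p=1$ and $q>0$, then $\mathcal R(q,T)\asymp\log T$, with constants that depend on $q$.
4. If the interior of $\mathcal K$ contains a system with $\operatorname{rank}B<p$, then $\mathcal R(q,T)\gtrsim\sqrt T$.

DropCE with (7) attains the upper bounds in parts 2 and 3.

Part 4 shows that the restriction $p\le n$ is necessary. Sparse losses produce every exponent in $(0,\frac12]$.

**Corollary 6.1.** Let $\mathcal K$ be as in Theorem 4(2). If the losses occur at the times $\lfloor j^{1/\kappa}\rfloor$, $j\ge1$, for a fixed $\kappa\in(0,1)$, then the minimax regret is $\Theta(T^{\min\{1/2,\,1-\kappa\}})$.

Knowledge of $\mathcal K$ can be removed at an arbitrarily slowly growing price.

**Corollary 6.2.** Let $g(T)\to\infty$. There is an algorithm that knows only the dimensions, $Q$, $R$ and $T$, and has regret $O(g(T)\log T)$ at every regular system and every $q\in(0,1)$. For $m=p=1$, this holds at every admissible system.

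## 7 Related Works

**Closed-loop identification.** Switching between regulators is a classical way to restore identifiability (Söderström et al., 1976). Sampling the output faster than the input can have the same effect (Sun et al., 2001). In econometrics, Rigobon (2003) identifies simultaneous equations from changes in variance. Our mechanism is related to these ideas, but the feedback gain and the noise law stay fixed. Estimation through the Kalman filter with missing observations appears in Jones (1980).

**Logarithmic regret.** With full observation, logarithmic regret is possible when $B$ is known, or when $A$ is known and the optimal gain is nondegenerate (Cassel et al., 2020; Jedra and Proutiere, 2022). Vignola et al. (2026) treat singular input costs. Lale et al. (2020) assume an exciting policy class, and Wang et al. (2025) assume an exciting optimal policy in episodic nonlinear control. The predictor form, the warm-up and the doubling epochs in DropCE follow Lale et al. (2020).

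**Lower bounds.** The line (4) is the predictor-form version of the family used by Polderman (1986) and Simchowitz and Foster (2020). Bounding information by regret is also central to Ziemann and Sandberg (2025). Liu (2026) classifies minimax rates for affinely parameterized LQG families without losses. We take from that paper the device of averaging two-point bounds over translates.

**Control over lossy networks.** Sinopoli et al. (2004) and Schenato et al. (2007) developed the optimal filter and controller for a known system. That controller is our comparator.

## 8 Conclusion

Gaussian sensor noise does not remove the $\sqrt T$ cost of learning an LQG controller. A positive rate of lost measurements reduces it to $\log T$, and the transition follows the law $q^{-1}\log(1+q\sqrt T)$.

The results concern expected regret for stable systems of known order. The constants and charts come from compactness and are not explicit. Explicit constants, unstable systems, and a complete description of the exceptional multivariable systems remain open.

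# Appendix

Appendix A gives uniform bounds on the filter and proves Lemma 4.1. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Theorem 4 and the corollaries.

We use four standard facts.

- Minimal realizations of the same transfer function are related by a change of basis.
- A factorization $HSH^*$ with $H(0)=I$ and with $H,H^{-1}$ causal and stable is unique (Kailath et al., 2000).
- By Burkholder's inequality, a sum of $N$ martingale differences with bounded $L^4$ norms has $L^4$ norm $O(\sqrt N)$.
- By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a standard Gaussian quadratic form with matrix $U$ deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/|U|^2,\ x/\|U\|_{\rm op}\})$.

## A Filter and Controller Lemmas

Put $F_t=\gamma_tAL_t$ and $\bar A_t=A-F_tC$. Let $g_t$ be the number of consecutive received times immediately before $t$, with $g_t=\infty$ if no loss precedes $t$.

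**Lemma A.1.** Let $\vartheta^\circ$ be the model of an admissible system. The following hold uniformly over patterns, times and models in a neighborhood of $\vartheta^\circ$.

1. The matrices $\Pi_t\succeq0$ are bounded, and $|\bar A_t\cdots\bar A_s|\lesssim\rho^{t-s}$.
2. The first two derivatives of $\Pi_t,S_t,L_t$ in $\vartheta$ are bounded. The vector $\hat s_t$ and its first two derivatives are $\lesssim\sum_{k\ge1}\rho^k(|y_{t-k}|+|u_{t-k}|)$.
3. We have $|\Pi_t|+|\partial_\vartheta\Pi_t|\lesssim\rho^{g_t}$.

*Proof.* Write the covariance recursion as $\Pi_{t+1}=f_{\gamma_t}(\Pi_t,\vartheta)$. It has the equivalent forms
$$\Pi_{t+1}=\bar A_t\Pi_t\bar A_t^\top+(F-F_t)S(F-F_t)^\top,\tag{8}$$
$$\Pi_{t+1}=\bar A\,(\Pi_t-\Pi_tC^\top S_t^{-1}C\Pi_t)\,\bar A^\top\quad\text{if }\gamma_t=1.\tag{9}$$
The second holds because $s_{t+1}=\bar As_t+Bu_t+Fy_t$. Boundedness follows from $0\preceq\Pi_{t+1}\preceq A\Pi_tA^\top+FSF^\top$.

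Let $\Sigma^\circ$ be the Riccati solution at the base system. The matrix
$$\begin{bmatrix}\Sigma^\circ&0\\0&0\end{bmatrix}-\begin{bmatrix}A\\C\end{bmatrix}\Sigma^\circ\begin{bmatrix}A\\C\end{bmatrix}^\top+\begin{bmatrix}F\\I\end{bmatrix}S\begin{bmatrix}F\\I\end{bmatrix}^\top$$
equals $\mathrm{diag}(\sigma_w^2I,\sigma_z^2I)$ at $\vartheta^\circ$, so it is $\succeq cI$ nearby. Multiply it by $[I\ \ {-F_t}]$ on the left and by the transpose on the right, and use (8). This gives
$$\Sigma^\circ+\Pi_{t+1}\succeq\bar A_t(\Sigma^\circ+\Pi_t)\bar A_t^\top+cI .$$
The matrices $\Sigma^\circ+\Pi_t$ lie between two positive multiples of $I$. Hence $\bar A_t(\Sigma^\circ+\Pi_t)\bar A_t^\top\preceq\rho^2(\Sigma^\circ+\Pi_{t+1})$, and part 1 follows by iteration.

The derivative of $f_{\gamma_t}$ in $\Pi$ is $Z\mapsto\bar A_tZ\bar A_t^\top$. So each derivative of $\Pi_t$ in $\vartheta$ obeys this stable recursion, with a forcing term bounded in terms of lower derivatives. The same argument applies to $\hat s_{t+1}=\bar A_t\hat s_t+F_ty_t+Bu_t$. This proves part 2.

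During a run of received times, (9) gives $\Pi_{t+1}\preceq\bar A\Pi_t\bar A^\top$. Also $f_1(0,\vartheta)=0$ for all $\vartheta$, so the forcing term $\partial_\vartheta f_1(\Pi_t,\vartheta)$ is $O(|\Pi_t|)$. This proves part 3. ∎

*Proof of Lemma 4.1.* Let $P_t,K_t$ be the finite-horizon Riccati matrices and gains, with $P_{T+1}=0$. The estimation error does not depend on the policy, so completing squares gives
$$\mathrm{Regret}(T)=\sum_t\mathbb E\,(u_t+K_t\hat x_t)^\top(R+B^\top P_{t+1}B)(u_t+K_t\hat x_t)\asymp\sum_t\mathbb E|u_t+K_t\hat x_t|^2 .$$
Subtracting the Riccati equations gives $P_t-P=A_c^\top(P_{t+1}-P)(A-BK_t)$. Products of the matrices $A-BK_t$ are bounded, because $A$ is stable and the optimal noiseless input has bounded energy. Hence $|K_t-K|\lesssim\rho^{T-t}$.

It follows that $(\sum_t\mathbb E|u_t+K_t\hat x_t|^2)^{1/2}$ and $\mathrm{Dev}^{1/2}$ differ by $O(\max_t(\mathbb E|\hat x_t|^2)^{1/2})$. The sequence $A-BK_t$ is a summable perturbation of $A_c$, so it is also exponentially stable. Writing the recursion for $\hat x_t$ with either gain gives
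$$\mathbb E|\hat x_t|^2\lesssim1+\min\{\mathrm{Regret}(T),\mathrm{Dev}\},$$
which proves the lemma. ∎

## B Proof of Theorem 1

### B.1 Two linear algebra lemmas

**Lemma B.1.** Let $(A,C)$ be observable, let $\mathcal A=\begin{bmatrix}A_1&0\\D&A\end{bmatrix}$, and let $\mathcal U$ be the unobservable subspace of $(\mathcal A,[\delta C\ \ C])$. Then $\mathcal U=\{(x,Xx):x\in\mathcal X\}$ for some matrix $X$ and some $A_1$-invariant subspace $\mathcal X$. On $\mathcal X$ we have $\delta C=-CX$ and $D=XA_1-AX$.

*Proof.* If $(0,\xi)\in\mathcal U$, then $CA^k\xi=0$ for all $k$, so $\xi=0$. Thus $\mathcal U$ is the graph of a linear map on a subspace, and we extend this map to $\mathbb R^n$. The remaining claims say that $\mathcal U$ is annihilated by $[\delta C\ \ C]$ and is invariant under $\mathcal A$. ∎

**Lemma B.2.** At an admissible system, a direction with $\delta G=0$, $\delta H=0$ and $\delta S=0$ is trivial.

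*Proof.* Apply Lemma B.1 with $A_1=A$ and $D=\delta A$. For $J\in\{B,F\}$,
$$\delta(CA^kJ)=[\delta C\ \ C]\,\mathcal A^k\begin{bmatrix}J\\ \delta J\end{bmatrix}.\tag{10}$$
So the columns of $(B;\delta B)$ and $(F;\delta F)$ lie in $\mathcal U$, and controllability gives $\mathcal X=\mathbb R^n$. Hence $\delta A=XA-AX$, $\delta B=XB$, $\delta C=-CX$ and $\delta F=XF$. Since $F=AL$ with $A$ invertible, $\delta L=XL$. ∎

By Cayley–Hamilton, a sequence of the form (10) vanishes as soon as its first $2n$ terms do.

### B.2 Reduction of a silent direction

Let $v$ be $k$-silent for $1\le k\le k_0$. Apply Lemma B.1 with $A_1=A_c$ and $D=\delta A-\delta B\,K$.

On the pattern $1\,0^k\,1^{3n}$, call the times $s=1$ and $s=k+2,\dots,k+n+1$ *early*. Each is followed, later in the pattern, by $2n$ consecutive received times. Silence removes the term $L_t\delta\mu_t$ from the coefficient of $\varepsilon_s$ in (5). So for received $t>s$,
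$$0=M_{t,s}=[\delta C\ \ C]\,\mathcal A^{t-s}\begin{bmatrix}L_s\\ \delta L_s\end{bmatrix}.$$
The matrix $\mathcal A$ is invertible. By Cayley–Hamilton, the columns of $(L_s;\delta L_s)$ therefore lie in $\mathcal U$ for every early $s$.

For $s=1$ these are the columns of $(L;\delta L)$. Induction in (5) then shows that $\delta\mu_t\equiv0$ on the infinite loss-free pattern under $u_t=-K\hat x_t$.

The trivial direction $v_X$ leaves $\mu_t$ and $S_t$ unchanged, and it has $\delta L_t=XL_t$. Replace $v$ by $v-v_X$. The new direction is still silent, and it satisfies
$$\delta C=0\ \text{ and }\ \delta A=\delta B\,K\ \text{ on }\mathcal X.$$
For every early $s$, we have $\operatorname{range}L_s\subseteq\mathcal X$, $\delta L_s=0$ and $\delta S_s=0$. In particular $\delta L=0$ and $\delta S=0$. Since $\Pi_sC^\top=L_sS_s-LS$ and $C\Pi_sC^\top=S_s-S$, we obtain
$$\delta(\Pi_sC^\top)=0,\qquad \delta(C\Pi_sC^\top)=0\qquad\text{for every early }s.\tag{11}$$

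### B.3 SISO systems

Take $k_0=2n$. After a burst of length $k$,
$$\Pi_{k+2}=S\sum_{j=1}^kA^jL(A^jL)^\top .$$
Subtracting (11) for consecutive values of $k$ gives
$$\delta(A^kL\,H_k)=0,\qquad \delta(H_k^2)=0\qquad(1\le k\le2n).$$
If $H_k\ne0$, the second identity gives $\delta H_k=0$. If $H_k=0$, the first gives $A^kL\,\delta H_k=0$, and $A^kL\neq0$. In both cases $\delta H_k=0$, so $\delta H=0$.

Without losses, $\mu=y-H^{-1}(y-Gu)$, and hence $\delta\mu=H^{-1}(\delta H\,\varepsilon+\delta G\,u)$. Under the optimal gain, $u=U\varepsilon$ with $U(z)=-K(I-zA_c)^{-1}L$. Therefore $\delta G\cdot U=0$.

If $U=0$, then $KA_c^kL=0$ for all $k$. This gives $A_c^kL=A^kL$, and so $K=0$ by controllability, a contradiction. Thus $\delta G=0$, and Lemma B.2 proves part 1.

### B.4 Regular systems

Take $k_0=1$. We have $\Pi^{(0)}=FSF^\top$. Since $S\succ0$, the middle factor in (9) has the same range as $\Pi_t$. Hence
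$$\operatorname{range}\Pi^{(j)}=\operatorname{range}\bar A^jF.\tag{12}$$
By (R1), $C$ is injective on this range. Equivalently,
$$\ker\Pi^{(j)}+\operatorname{range}C^\top=\mathbb R^n\qquad(0\le j<n).\tag{13}$$
So $\Pi^{(j)}C^\top=L_{j+3}S_{j+3}-LS$ has the range (12), and this range lies in $\mathcal X$. Controllability of $(\bar A,F)$ gives $\mathcal X=\mathbb R^n$. Therefore $\delta C=0$ and $\delta A=YA$, where
$$Y=\Delta B^\top P,\qquad \Delta=\delta B\,(R+B^\top PB)^{-1}.$$

We show by induction that $\delta\Pi_t=0$ for $2\le t\le n+2$. This holds at $t=2$, since $\Pi_2=0$ for every model. Suppose that it holds at some $t\le n+1$. Then the bracket in the last line of (3) has zero derivative, so
$$\delta\Pi_{t+1}=Y\Pi_{t+1}+\Pi_{t+1}Y^\top .$$
As a bilinear form, this vanishes on $\ker\Pi_{t+1}\times\ker\Pi_{t+1}$. By (11), it also vanishes when either argument lies in $\operatorname{range}C^\top$. By (13), it is zero.

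We have shown that $Y\Pi^{(j)}+\Pi^{(j)}Y^\top=0$ for all $j<n$. Condition (R2) gives $\Delta=0$, so the reduced direction is zero. This proves part 2.

### B.5 Almost every system is regular

Admissibility, (R1) and (R2) are open conditions. At an admissible system, (R2) follows from $\operatorname{rank}B=p$ together with the following condition.

- (R2′) Only $Y=0$ satisfies $Y\Pi^{(j)}+\Pi^{(j)}Y^\top=0$ for all $j<n$.

Fix $\sigma_w,\sigma_z$. The set of $(A,B,C)$ with $A$ stable is open and connected. On this set, $\Sigma$ is real analytic by the implicit function theorem, since $Z\mapsto Z-\bar AZ\bar A^\top$ is invertible.

Each condition we need says that an analytic matrix has full rank. Each therefore holds almost everywhere if it holds at one point. Such points clearly exist for observability, for controllability of $(A,B)$, and for $\operatorname{rank}B=p\le n$.

For (R1), take $A=I/2$, and let $C$ consist of an identity block of size $\min(m,n)$ padded with zeros. The filter splits into scalar channels. Each observed channel contributes $(\frac12-f)^jf$ to the diagonal of $C\bar A^jF$, with $0<f<\frac12$.

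For the remaining conditions, let $A$ be diagonal with distinct entries in $(0,1)$. Let $C$ have first row $\epsilon(1,\dots,1)$ and all other rows zero. As $\epsilon\to0$, $\Sigma$ tends to a positive diagonal matrix. So for small $\epsilon>0$, the only nonzero column of $F$ has no zero entry, and $(A,F)$ is controllable.

In this example, (12) gives $\Pi^{(j)}=f_jf_j^\top$ for a basis $f_0,\dots,f_{n-1}$. The equation $(Yf_j)f_j^\top+f_j(Yf_j)^\top=0$ forces $Yf_j=0$, so (R2′) holds. This proves part 3. ∎

## C Proof of Theorem 2

Fix the pattern. Then $T_w$, the epochs and the sets $I$ are deterministic.

### C.1 Charts and warm-up

Let $\vartheta^\circ$ be the model of a system in $\mathcal K$, with burst index $k_0$. Let $\mathcal V$ be the orthogonal complement of its trivial directions. Define
$$\mathcal B=\{\vartheta^\circ+v:\ v\in\mathcal V,\ |v|\le\beta\},\qquad \omega^\circ=1^r\,0\,1^r\,0^2\,1^r\cdots0^{k_0}\,1^r .$$
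We choose $r\ge3n$ large, and then $\beta$ small, so that the lemmas below hold. Their constants do not deteriorate as $\beta$ decreases. A system is *represented* in $\mathcal B$ if a change of basis puts its model in $\mathcal B$.

**Lemma C.1.** For $\vartheta,\vartheta'\in\mathcal B$, we have $|\vartheta-\vartheta'|\lesssim|\Psi(\vartheta)-\Psi(\vartheta')|$. There is also $\eta>0$ such that every system in $\mathcal K$ with $|\Psi(\vartheta)-\Psi(\vartheta^\circ)|\le3\eta$ is represented in $\mathcal B$.

*Proof.* At positive lags, the output autocovariances have the form $CA^{k-1}J$. By Cayley–Hamilton, $\Psi$ therefore determines $G$ and the spectrum $GG^*+HSH^*$. Hence it determines $H$ and $S$, and so an admissible model up to a change of basis.

In the same way, $\delta\Psi=0$ implies $\delta G=0$ and $\delta(HSH^*)=0$. On the unit circle, the latter reads
$$H^{-1}\delta H\,S+\delta S+(H^{-1}\delta H\,S)^*=0 .$$
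The first term contains only positive powers of $z$, so $\delta H=0$ and $\delta S=0$. By Lemma B.2, the derivative of $\Psi$ at $\vartheta^\circ$ is injective on $\mathcal V$. This gives the first claim for small $\beta$.

The map that applies a change of basis to $\vartheta^\circ+v$, $v\in\mathcal V$, is a submersion at the identity and $v=0$. So every model near $\vartheta^\circ$ is represented in $\mathcal B$.

Suppose that the second claim fails. By compactness, a sequence of unrepresented systems converges to a system in $\mathcal K$ with moments $\Psi(\vartheta^\circ)$. After one fixed change of basis, their models converge to $\vartheta^\circ$. This is a contradiction. ∎

Cover $\Psi(\mathcal K)$ by finitely many open balls with centers $\Psi(\vartheta_j^\circ)$ and radii $\eta_j$. This defines the charts. Let $\omega$ be any word that contains all their words $\omega_j$. If all systems are regular, take $\omega=1^r\,0\,1^r$ with the largest $r$.

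The warm-up record is Gaussian, and its covariance has bounded operator norm. Each entry of $\hat\Psi$ is a quadratic form in this record. Its matrix has $W$ entries equal to $1/W$, with at most one in each row and column. The bias is $O(1/W)$, since the initial transient decays geometrically. The Hanson–Wright inequality gives, for large $C_0$,
$$\big(\mathbb E|\hat\Psi-\Psi|^4\big)^{1/4}\lesssim W^{-1/2},\qquad \mathbb P\big(|\hat\Psi-\Psi|>\min_j\eta_j\big)\lesssim T^{-6}.\tag{14}$$
Outside the latter event, the selected chart represents the true system.

From now on, fix a chart that represents the true system by $\vartheta\in\mathcal B$. Let $\mathcal G$ be the event that this chart is selected. It is determined at time $T_w$. Write $\|\xi\|_4=(\mathbb E|\xi|^4\mathbf 1_{\mathcal G})^{1/4}$. We first analyze the algorithm on $\mathcal G$ without the safeguard.

### C.2 Boundedness

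Let $\chi_t=|e_t|+|u_t|\mathbf 1\{t\le T_w\}$, with $\chi_t=0$ for $t\le0$. These variables are independent and have bounded moments of every order. Fix $\rho_1<1$ larger than all the decay rates $\rho$ below, and put
$$Z_t=1+\sum_{k\ge0}\rho_1^k\chi_{t-k}.$$
Then $Z_{t-k}\le\rho_1^{-k}Z_t$, so $\sum_k\rho^kZ_{t-k}\lesssim Z_t$.

**Lemma C.2.** On $\mathcal G$, we have $|y_t|+|u_t|\lesssim Z_t$ for all $t$, and $|d_t|\lesssim|\hat\vartheta_i-\vartheta|Z_t$ in epoch $i$.

*Proof.* The error of the true filter satisfies
$$s_{t+1}-\hat s_{t+1}=\bar A_t(s_t-\hat s_t)+(F-F_t)e_t,$$
and $\hat s_{t+1}=A_c\hat x_t+Bd_t$. Hence
$$|y_t|+|u_t|\lesssim\sum_{k\ge0}\rho^k(|e_{t-k}|+|d_{t-k}|).$$
During the warm-up, $|d_t|\lesssim Z_t$ because $A$ is stable. In epoch $i$, Lemma A.1(2) gives
$$|d_t|\lesssim|\hat\vartheta_i-\vartheta|\sum_{k\ge0}\rho^k(|y_{t-k}|+|u_{t-k-1}|).$$
So the finite quantity $\Lambda=\max_{t\le T}(|y_t|+|u_t|)/Z_t$ satisfies $\Lambda\lesssim1+\beta\Lambda$. Both claims follow for small $\beta$. ∎

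### C.3 Information in one word

**Lemma C.3.** On $\mathcal G$, let $I'$ be the set of received times in one occurrence of $\omega^\circ$ within an epoch. Then
$$\mathbb E\Big[\sum_{t\in I'}|X_tv|^2\ \Big|\ \text{record before the occurrence}\Big]\ge c|v|^2\qquad\text{for all }v\in\mathcal V.$$

*Proof.* The agent uses the optimal gain of $\hat\vartheta_i$, so (5) holds at $\hat\vartheta_i$ with the residuals $\hat\varepsilon_t$. Define
$$\mathcal I(v)=\sum_{t\in I'}|\delta S_t|^2+\sum_{s<t\text{ in }I'}|M_{t,s}|^2 .$$

The word contains each subword $1\,0^k\,1^{3n}$ with $k\le k_0$. The terms of $\mathcal I$ inside such a subword depend continuously on $\hat\vartheta_i$ and on $(\Pi_t,\partial_\vartheta\Pi_t)$ at its first letter. By Lemma A.1(3), this pair is $O(\rho^{r})$, whatever came before.

When these pairs are zero and $\hat\vartheta_i=\vartheta^\circ$, the terms have no common zero in $\mathcal V\setminus\{0\}$, by Definition 3.1. So $\mathcal I(v)\ge c|v|^2$ for large $r$ and small $\beta$. Fix such an $r$.

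Now condition on the earlier record. The true residuals $(\varepsilon_t)_{t\in I'}$ have covariance $\succeq cI$. They are an invertible affine function of $(\hat\varepsilon_t)_{t\in I'}$. The linear part of this function is unit triangular, and it is bounded because the word has fixed length. Hence $(\hat\varepsilon_t)_{t\in I'}$ also has conditional covariance $\succeq cI$.

The conditional mean of $|\delta\mu_t|^2$ is therefore at least $c\sum_s|M_{t,s}|^2$. Summing over $t\in I'$ proves the lemma. ∎

### C.4 Estimation error and regret

**Lemma C.4.** We have $\|\hat\vartheta_i-\vartheta\|_4\lesssim(2^iW)^{-1/2}$.

*Proof.* For $i=0$, this follows from Lemma C.1 and (14).

Consider a completed epoch $i$, and put $N=2^iW$ and $m_t=\mu_t(\vartheta)-\mu_t(\hat\vartheta_i)$. Given the observed past, $Y_t$ has mean
$$\big(m_t,\ S_t(\vartheta)-S_t(\hat\vartheta_i)+m_tm_t^\top\big).$$
By Taylor's theorem and Lemmas A.1 and C.2,
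$$Y_t=X_t(\vartheta-\hat\vartheta_i)+\zeta_t+b_t,\qquad |X_t|\lesssim Z_t,\quad|\zeta_t|\lesssim Z_t^2,\quad|b_t|\lesssim|\hat\vartheta_i-\vartheta|^2Z_t^2 .$$
Here $X_t$ is predictable and $\zeta_t$ is a martingale difference.

On $\mathcal G$, the following two bounds fail with probability $O(N^{-2})$:
$$\frac1N\sum_{t\in I}X_t^\top X_t\succeq cI\ \text{ on }\mathcal V,\qquad \frac1N\sum_{t\in I}Z_t^3\lesssim1 .$$
For the first, subtract from each occurrence its conditional mean. Then apply Lemma C.3, Burkholder's inequality and Markov's inequality.

For the second, Jensen's inequality bounds the average by a constant times $1+\sum_s\lambda_s\chi_s^3$. The weights are deterministic, with $\lambda_s\lesssim1/N$ and $\sum_s\lambda_s\lesssim1$. This sum of independent variables has bounded mean and fourth central moment $O(N^{-2})$.

Suppose that both bounds hold. Comparing the objective (6) at $\hat\vartheta_{i+1}$ and at $\vartheta$ gives
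$$|\hat\vartheta_{i+1}-\vartheta|\lesssim\Big|\frac1N\sum_{t\in I}X_t^\top\zeta_t\Big|+|\hat\vartheta_i-\vartheta|^2 .$$
In every case the error is at most $2\beta$. Burkholder's inequality now gives, for a constant $C_1$,
$$\|\hat\vartheta_{i+1}-\vartheta\|_4\le C_1N^{-1/2}+C_1\beta\,\|\hat\vartheta_i-\vartheta\|_4 .$$
Choose $\beta$ with $C_1\beta\le\frac12$. Since $\frac12<2^{-1/2}$, induction proves the claim. ∎

By Lemmas C.2 and C.4 and Cauchy–Schwarz, $\mathbb E|d_t|^2\mathbf 1_{\mathcal G}\lesssim(2^iW)^{-1}$ in epoch $i$.

We compare this with $N_t$. Each occurrence of the chart's word contains a clean time. So at most $W+1$ disjoint occurrences meet the warm-up. Afterwards, the epochs select occurrences by earliest completion, which maximizes their number. Thus $N_t\le W+1+2^{i+1}W$ in epoch $i$, and
$$\mathbb E|d_t|^2\mathbf 1_{\mathcal G}\lesssim\frac1{W+N_t}.$$
Sum this over $t$ and over the finitely many charts. The warm-up adds $O(T_w)$.

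Finally, restore the safeguard. It changes the trajectory on $\mathcal G$ only if $Z_t\gtrsim T$ for some $t$, which has probability $O(T^{-6})$. By (14), a wrong chart is also selected with probability $O(T^{-6})$.

With the safeguard, stability of $A$ gives $|d_t|\lesssim T+Z_t$ on every path. So $\sum_t|d_t|^2$ has $L^2$ norm $O(T^3)$, and these two events contribute $O(1)$ by Cauchy–Schwarz. Lemma 4.1 completes the proof. ∎

## D Proof of Theorem 3

### D.1 The hard family

Start from the given admissible system. We have $PA_cL\neq0$, so we can choose $\Delta$ with $\Delta^\top PA_cL\ne0$. Consider the line (4) for $0\le a\le a_0$, with $a_0$ small. We mark its quantities with the index $a$.

These models come from systems in $\mathcal K$. Indeed,
$$\Xi_a=\Sigma-A_a(\Sigma-LSL^\top)A_a^\top$$
is close to $\sigma_w^2I$. The system $(A_a,B_a,C)$ with noise covariances $\Xi_a$ and $\sigma_z^2I$ has the same Riccati solution $\Sigma$, so its model is $\vartheta_a$. The change of basis $\sigma_w\Xi_a^{-1/2}$ is close to the identity and restores the process covariance $\sigma_w^2I$.

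Next we differentiate the optimal gain at $a=0$. Use the identities
$$P_a=C^\top QC+K_a^\top RK_a+(A_a-B_aK_a)^\top P_a(A_a-B_aK_a),\qquad RK_a=B_a^\top P_a(A_a-B_aK_a),$$
together with $A_a-B_aK=A_c$. In the derivative of the first identity, the terms in $K'$ cancel. This leaves $P'=A_c^\top P'A_c$, so $P'=0$. The second identity then gives
$$K'=(R+B^\top PB)^{-1}\Delta^\top PA_c,\qquad\text{so } K'L\ne0 .\tag{15}$$

Fix an algorithm, and let $V=1+\sup_a\mathrm{Dev}(a)$. We may assume that $V$ is finite. By Lemma 4.1, it is enough to bound $V$ from below.

### D.2 Information is bounded by losses and regret

Let $\mathbb P_a^t$ be the joint law of the pattern, the agent's randomization and the measurements received up to time $t$. Put $b=a+h$ and $\xi_s=\hat s_s^b-\hat s_s^a$. From (3),
$$\xi_{s+1}=\bar A_s^b\xi_s+\gamma_sA_b(L_s^b-L_s^a)\varepsilon_s^a+h\Delta\big(d_s^a+(K-K_a)\hat x_s^a\big).$$
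The matrices $L_s^a$ and $S_s^a$ depend on $a$ only through $\Pi_s^a$. By Lemma A.1(3),
$$|L_s^b-L_s^a|+|S_s^b-S_s^a|\lesssim h\rho^{g_s}.$$
We also have
$$\mathbb E\sum_{s\le t}\rho^{g_s}\lesssim\nu_t,\qquad |K-K_a|\lesssim a,\qquad \sum_{s\le t}\mathbb E_a|\hat x_s^a|^2\lesssim t+V.$$
The recursion for $\xi_s$ is stable by Lemma A.1(1). The chain rule and the formula for the divergence between Gaussians now give
$$\mathrm{KL}(\mathbb P_a^t\,\|\,\mathbb P_b^t)\lesssim\sum_{s\le t}\mathbb E_a\big(|\xi_s|^2+|S_s^b-S_s^a|^2\big)\lesssim h^2(V+\nu_t+a^2t).\tag{16}$$

### D.3 Nearby models require different inputs

Suppose that $[t-r,t]$ contains no loss. By Lemma A.1(3),
$$\partial_a(K_aL_t^a)=K'L+O(a_0+\rho^r).$$
Choose $a_0$ small and $r$ large. Then (15) gives $|K_bL_t^b-K_aL_t^a|\ge ch$.

Given the pattern and the past, $d_t^b-d_t^a$ is affine in $y_t$, with slope $K_bL_t^b-K_aL_t^a$. The vector $y_t$ is conditionally Gaussian with covariance $\succeq S$. So $|d_t^b-d_t^a|\ge ch$ with conditional probability at least $\frac12$. For $t\in\mathcal T$, it follows that
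$$\mathbb E_a|d_t^a|^2+\mathbb E_b|d_t^b|^2\ \ge\ \frac12\int|d_t^b-d_t^a|^2\,d(\mathbb P_a^t\wedge\mathbb P_b^t)\ \ge\ ch^2\Big(\frac{\pi_0}2-\mathrm{TV}(\mathbb P_a^t,\mathbb P_b^t)\Big).\tag{17}$$

### D.4 Summing over time

Let $0<\alpha\le a_0/2$, and put
$$h_t^2=\frac{c_1}{\alpha^{-2}+V+\nu_t+\alpha^2t}$$
with a small constant $c_1\le1$. Then $h_t\le\alpha$. For $a\in[0,\alpha]$ and $h=h_t$, Pinsker's inequality and (16) make the total variation in (17) at most $\pi_0/4$.

Integrate (17) over $a\in[0,\alpha]$ and sum over $t\in\mathcal T$. The left side is at most $2\int_0^{2\alpha}\mathrm{Dev}(a)\,da\le4\alpha V$. Hence
$$V\ge c_2\sum_{t\in\mathcal T}\frac1{\alpha^{-2}+V+\nu_t+\alpha^2t},\tag{18}$$
where $c_2$ does not depend on $\alpha$.

Take $\alpha^2=\eta/V$, with $\eta=\min\{1,a_0^2/4,c_2/2\}$. Keeping only the times up to $t$ in (18) gives
$$c_2\,|\mathcal T\cap[1,t]|\le V(2V/\eta+\nu_t)+\eta t .\tag{19}$$
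Each loss lies in at most $r+1$ of the intervals $[s-r,s]$. Since $\pi_0\le\frac12$, this implies $|\mathcal T\cap[1,t]|\ge t-2(r+1)\nu_t$.

So (19) gives $t\lesssim V(V+\nu_t)$, that is, $\alpha^2t\lesssim V+\nu_t$. Substituting this into (18) yields
$$V\gtrsim\sum_{t\in\mathcal T}\frac1{V+\nu_t}.$$
Taking $W=V$ in the minimum proves the theorem. ∎

## E Proofs of Theorem 4 and the Corollaries

The function $\Phi=\Phi(q,T)$ is nonincreasing in $q$, and
$$\log T+\min(1/q,\sqrt T)\lesssim\Phi\le\sqrt T .$$
At $q=0$, the formulas below are read as limits.

**Part 1.** Apply Theorem 3 with $\pi_0=\min\{\frac12,(1-\bar q)^{r+1}\}$. Then $\mathcal T=[1,T]$ and $\nu_t=qt$. For $W\ge1$,
$$\sum_{t\le T}\frac1{W+qt}\ge\frac1{2q}\log\Big(1+\frac{qT}W\Big).$$
If $W\le\sqrt T$, this is at least $\Phi/2$. Otherwise $W\ge\Phi$. Since $\Phi\gtrsim\log T$, the additive constant in Theorem 3 is absorbed for $T\ge T_0$.

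**Parts 2 and 3.** By Theorem 1, we may apply Theorem 2 to each pattern, with $W$ given by (7).

If $\tau>W+2n$, then $T_w\le W+2n$. Otherwise, the expected time after $\tau$ needed to collect $W$ clean times is $O(W)$. Hence $\mathbb ET_w\lesssim\mathbb EW\lesssim\Phi$.

The terms with $t\le\tau$ in Theorem 2 sum to at most $\min(\tau,T)/W\le1+\min(\tau,\sqrt T)$. This has expectation $O(\Phi)$, which settles the case $q=0$.

Let $p_\omega$ be the probability of the word $\omega$, and let $l$ be its length. Given $\tau$, the count $N_{\tau+j}$ dominates a $\mathrm{Bin}(\lfloor j/l\rfloor,p_\omega)$ variable. Since $\mathbb E[1/(1+\mathrm{Bin}(k,p_\omega))]\le1/((k+1)p_\omega)$,
$$\mathbb E\Big[\sum_{\tau<t\le T}\frac1{W+N_t}\ \Big|\ \tau\Big]\lesssim\sum_{j\le T}\frac1{W+p_\omega j}.\tag{20}$$
For fixed $q\in(0,1)$, we have $p_\omega>0$, so (20) is $O(\log T)$. Together with part 1, this proves part 3.

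For part 2, $p_\omega=q(1-q)^{2r}\gtrsim q$, so (20) is $\lesssim q^{-1}\log(1+qT/W)$. On the event $\tau>\sqrt T$, this expression is at most $\Phi$. On its complement, $W\ge\tau$. It remains to show that
$$\mathbb E\big[\log(1+qT/\tau);\ \tau\le\sqrt T\big]\lesssim\log(1+q\sqrt T).$$
We use $\mathbb P(\tau=j)\le q$ and $\sum_{j\le x}\log(1+x/j)\lesssim x$.

- If $q\sqrt T\le1$, the left side is at most $q\sum_{j\le\sqrt T}\log(1+\sqrt T/j)\lesssim q\sqrt T$, as required.
- If $q\sqrt T>1$, use $\log(1+qT/\tau)\le\log(1+q^2T)+\log(1+1/(q\tau))$. The last term has expectation at most $\log2+q\sum_{j\le1/q}\log(1+1/(qj))\lesssim1$.

This proves part 2.

**Part 4.** At a system with $\operatorname{rank}B<p$, choose $b\ne0$ with $Bb=0$. Let $f$ be a nonzero column of $PA_cL$, and use $\Delta=fb^\top R$ in Appendix D. Then $\Delta^\top PA_cL\ne0$, while
$$\Delta K=fb^\top B^\top PA_c=0.$$
So $A_a=A$, and $\Pi_t^a$ does not depend on $a$. The term $\nu_t$ therefore disappears from (16), (18) and (19). With $\mathcal T=[1,T]$ and $t=T$, inequality (19) gives $V^2\gtrsim T$. ∎

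*Proof of Corollary 6.1.* The gaps between losses tend to infinity. So $1+N_t\asymp1+\nu_t\asymp t^\kappa$ and $T_w\lesssim W$, and $|\mathcal T|\ge T/2$ for large $T$. Theorem 2 with $W=\lceil T^{\min\{1/2,1-\kappa\}}\rceil$ gives the upper bound. Theorem 3 gives a lower bound of order
$$\min_W\Big\{W+\frac T{W+T^\kappa}\Big\}\gtrsim\min\{\sqrt T,\ T^{1-\kappa}\}.\qquad∎$$

*Proof of Corollary 6.2.* The regular systems form an open set, as do the admissible systems. Exhaust the relevant set by increasing compact sets $\mathcal K_j$. By the bounds above, DropCE for $\mathcal K_j$ has regret at most $C_j\log T$ for all $\theta\in\mathcal K_j$, all $q\in[1/j,1-1/j]$ and all $T\ge2$. At horizon $T$, run it with the largest $j\le T$ such that $C_j\le g(T)$, or with $j=2$ if there is none. This index tends to infinity, so it eventually covers any given $\theta$ and $q$. ∎
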